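\documentclass{article}

\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=TikZ]{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newmdenv[backgroundcolor=black!10,hidealllines=true,roundcorner=2mm]{graybox}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\MI}{\rho_{\mathrm{MI}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\tc}{\theta^*_{\mathrm{c}}}
\newcommand{\td}{\theta^*_{\mathrm{d}}}
\newcommand{\Tc}{\Theta_{\mathrm{c}}}
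\newcommand{\Td}{\Theta_{\mathrm{d}}}
\newcommand{\TG}{T_{\mathrm{G}}}

\title{Exact Asymptotics and a Sharp Precision Threshold for\\ Membership Information Leakage in Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trained model carries information about which records were used to train it. Farokhi and Kaafar proved that this information tends to zero with the size of the training dataset when an empirical risk minimizer is rounded to a fixed finite set. We find its leading term. Consider a smooth, possibly non-convex problem with $p$ parameters and a non-degenerate optimum, trained on $n$ out of $N$ independent records and rounded to a grid of spacing $h$. If $1/n\ll h\ll1/\sqrt n$, the leakage is $((1-n/N)p/2+o(1))/N$, whatever the loss, the regularization weight, and the data distribution. We also find the exact first-order advantage of the best adversary, and an attack that achieves it. These results follow from one Gaussian formula, which also covers coarse rounding, additive noise, non-smooth losses, and, for data with a continuous component, unrounded models. The scale $1/n$ is a sharp threshold. Below it, the worst-case leakage is of order $p\log(1/(nh))/N$ whenever $N\ge2n$ and $\log(1/h)=o(n)$, and the leading constant is one if $N/n\to\infty$.
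\end{abstract}

\section{Introduction}
Models trained on personal data are routinely handed to parties who are not allowed to see the data. A membership inference attack uses such a model to decide whether a given record was in the training dataset~\cite{shokri}. Farokhi and Kaafar~\cite{fk} measure this risk by the conditional mutual information $\MI$ between the model and the membership of a record. Their main result on the size of the training dataset~\cite[Theorem~2]{fk} states that $\MI\to0$ for an empirical risk minimizer projected onto a fixed finite set $\Td$. The chain rule gives the quantitative version $\MI\le\log|\Td|/N$, where $N$ is the size of the data universe. This bound charges for every stored bit, and it does not tell us how much a model actually leaks.

In this paper, we compute the leakage to first order, under standard non-degeneracy conditions at the population optimum. We show that \textbf{a trained model leaks as much as its Gaussian limit does}. More precisely, $N\MI=(1-n/N)\sJ/2+o(1)$, where $n$ is the size of the training dataset and $\sJ$ is the variance of a standard Gaussian vector that the released model explains in the limit problem. For a smooth model with $p$ parameters, stored with spacing $1/n\ll h\ll1/\sqrt n$, we obtain
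\begin{align*}
\MI=\frac1N\Big(\Big(1-\frac nN\Big)\frac p2+o(1)\Big),\qquad \Adv=\frac{\E|\xi|+o(1)}{\sqrt{2\pi n}}.
\end{align*}
Here $\Adv$ is the advantage of the best adversary and $\xi$ is the whitened gradient of the objective at a random record. Thus \textbf{the first-order leakage depends on the learning problem only through the number of parameters}. The loss need not be convex, and the data may be discrete, continuous, or mixed. Losses with kinks are covered when $h\gg(\log n)/n$.

Asymptotic normality alone cannot give such a result. One record moves the model by about $1/n$, which is far below the error of the normal approximation, and the adversary is free to inspect the low-order digits. These digits can matter. We prove that \textbf{the precision $1/n$ is a sharp threshold}: on finer grids, the worst case of $N\MI$ grows like $p\log(1/(nh))$, already for mean estimation. If the data have a suitable continuous component, there is no such growth, and the formulas above hold even without rounding.

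Finally, we determine the effect of Gaussian noise. \textbf{Noise of variance $\sigma^2$ replaces $p$ by $\sum_j v_j/(v_j+n\sigma^2)$}, where the $v_j$ are the eigenvalues of the asymptotic covariance of the model.

\section{Related Work}
Membership inference was studied for summary statistics~\cite{sankararaman,dwork} before it was applied to trained models~\cite{shokri,yeom}. The information that a model holds about single records, or about membership indicators, also bounds its generalization error~\cite{bu,steinke}. The estimate $\log|\Td|/N$ is an instance of the superadditivity argument used in that literature.

The closest general upper bounds are those of Aubinais, Gassiat, and Piantanida~\cite{aubinais}. They bound the optimal advantage by $\mathcal O(n^{-1/2})$ for functions of empirical means, and for discrete data with a constant that measures the diversity of the distribution. For quantized learners, Aubinais et al.~\cite{aubinais2} give a moderate deviations bound when the gap between the risks of the two best quantized models is much larger than $n^{-1/2}$. These results do not give the leading constant for a general empirical risk minimizer, or its dependence on the precision at fine scales.

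Exact answers are known for particular estimators. Sankararaman et al.~\cite{sankararaman} identified the role of the ratio $p/n$ for Bernoulli means. The information in a Gaussian mean about one record is computed in~\cite{bu}, and loss-based attacks on Gaussian linear regression are analyzed in~\cite{dorseuil}. Azize and Basu~\cite{azize} determine the optimal attack on the mean of a product distribution, with and without Gaussian noise, when $p$ is proportional to $n$. They propose extending it to general estimating equations through influence functions, and leave a rigorous treatment open. Related inverse-Hessian attacks appear in~\cite{suri}. The form of the attack in Corollary~\ref{cor:plateau} is therefore not new. We prove its optimality, for fixed $p$ and a random target, and find the precision at which the Gaussian prediction stops being valid. That low-order bits can carry private information has been observed in other settings~\cite{mironov,song}.

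Our proofs borrow several techniques. Local and entropic central limit theorems for sums go back to Prokhorov~\cite{prokhorov} and Barron~\cite{barron}. Bobkov and Marsiglietti~\cite{bm1,bm2} extend them to sums without densities by adding noise whose characteristic function has compact support. We apply this device to implicitly defined estimators. Our condition on non-smooth losses is of the type introduced by Huber~\cite{huber}, and our lower bound uses random hashing as in Slepian--Wolf coding~\cite{sw}.

\section{Membership Information Leakage and Its Linear Part}
The data universe consists of independent records $u_i=(x_i,y_i)$, $1\le i\le N$, with common distribution $\mathcal P$. A uniformly random set of $n<N$ indices, independent of the records, selects the training dataset $\D$. Let $z_i\in\{0,1\}$ indicate whether index $i$ is selected, and let $\alpha=n/N$. A \emph{release} $T$ is the output of a possibly randomized algorithm that does not depend on the order of the records in $\D$. It takes values in a standard Borel space. The adversary knows $\mathcal P$ and the algorithm, and sees $T$ and one record.

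Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $H_{\mathrm b}$ is the binary entropy. All limits are taken as $n\to\infty$, with $N=N_n>n$ arbitrary unless stated otherwise. Constants $C$ may depend on the learning problem but not on $n$ or $N$.

\begin{graybox}
\begin{definition}[Leakage~\cite{fk} and Advantage~\cite{yeom}]
Let $Q_b$ be the distribution of $(T,u_i)$ given $z_i=b$, with expectation $\E_b$. Then
\begin{align*}
\MI(T):=I(T;z_i|u_i),\qquad \Adv(T):=\sup_{0\le\phi\le1}(\E_1\phi-\E_0\phi).
\end{align*}
\end{definition}
\end{graybox}

Except when $z_i$ appears explicitly, we label the training records $u_1,\dots,u_n$ and let $u_0$ be a fresh record. Then $Q_1$ and $Q_0$ are the distributions of $(T,u_1)$ and $(T,u_0)$. As $u_i$ and $z_i$ are independent, $\MI(T)=I(T,u_i;z_i)$. Hence, for every probability measure $Q$,
\begin{align}\label{eq:var}
\MI(T)\le\alpha\KL(Q_1\|Q)+(1-\alpha)\KL(Q_0\|Q).
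\end{align}
The next proposition is standard; see~\cite{bu} for the argument.

\begin{proposition}\label{prop:block}
For $1\le m\le n$, we have $N\MI(T)\le nI(T;u_1)\le\frac nm I(T;u_1,\dots,u_m)$.
\end{proposition}
\begin{proof}
The first inequality is~\eqref{eq:var} with $Q=Q_0$. By the chain rule, independence, and symmetry, $I(T;u_1,\dots,u_m)=\sum_{i\le m}I(T,u_1,\dots,u_{i-1};u_i)\ge mI(T;u_1)$.
\end{proof}

Taking $m=n$ gives $\MI(T)\le\log|\Td|/N$ for every $\Td$-valued release, which contains~\cite[Theorem~2]{fk}. To obtain exact constants, we shall take $m$ to be a small fraction of $n$ and compare the result with the leakage caused by a linear statistic.

Fix a function $\xi$ with values in $\R^p$ such that $\xi(u_0)$ has mean zero, identity covariance, and a finite fourth moment. Let $S=n^{-1/2}\sum_{i=1}^n\xi(u_i)$, so that $\E|S|^4\le C$. For a square-integrable vector $X$, with $(X,T)$ independent of $u_0$, set
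\begin{align*}
\sJ(X|T):=\E\big|\E[X|T]\big|^2,\qquad
\sV(X|T):=\tfrac12\E\big|\langle\E[X|T],\xi(u_0)\rangle\big|=\sup_{0\le\phi\le1}\E\big[\phi(T,u_0)\langle X,\xi(u_0)\rangle\big].
\end{align*}
Let $\bar S=S\mathbf 1\{|S|\le n^{1/10}\}$, and let $\bar\xi$ be $\xi\mathbf 1\{|\xi|\le n^{1/10}\}$ minus its mean. The \emph{linear score} of $T$ is
\begin{align*}
s_T:=n^{-1/2}\langle\E[\bar S|T],\bar\xi(u)\rangle,
\end{align*}
viewed as a function of $(T,u)$. It satisfies $|s_T|\le2n^{-3/10}$ and $\E_0s_T=0$. Therefore $(1+s_T)Q_0$ is a probability measure for large $n$.

\begin{graybox}
\begin{definition}[Excess Leakage]
The excess leakage of $T$ is $\Delta(T):=n\KL(Q_1\|(1+s_T)Q_0)\in[0,\infty]$.
\end{definition}
\end{graybox}

When the excess leakage is small, the linear score determines both $\MI$ and the performance of every attack.

\begin{graybox}
\begin{theorem}\label{thm:excess}
The following hold, with $o(1)$ terms that are uniform in $T$, $N$, and $0\le\phi\le1$.
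\begin{itemize}
\item[(a)] $\Delta(T)=nI(T;u_1)-\sJ(S|T)/2+o(1)$.
\item[(b)] $-o(1)\le N\MI(T)-(1-\alpha)\sJ(S|T)/2\le\Delta(T)+o(1)$.
\item[(c)] $\big|\sqrt n(\E_1\phi-\E_0\phi)-\E[\phi(T,u_0)\langle S,\xi(u_0)\rangle]\big|\le\sqrt{\Delta(T)/2}+o(1)$.
\item[(d)] If $T'$ is obtained from $T$ by a randomized map, then $\Delta(T')\le\Delta(T)$.
\end{itemize}
\end{theorem}
\end{graybox}

\begin{proof}
Write $s=s_T$, $\mu=\E[\bar S|T]$, and $\sJ=\sJ(S|T)\le p$. Both $S-\bar S$ and $\xi-\bar\xi$ tend to zero in $L^2$. Hence $n\E_0s^2=\sJ+o(1)$. By symmetry in the training records,
\begin{align*}
n\E_1s&=\E\Big\langle\mu,n^{-1/2}\sum_{i=1}^n\bar\xi(u_i)\Big\rangle=\E\langle\mu,S\rangle+o(1)=\sJ+o(1),\\
n\E_1s^2&=\E\Big[\mu^\top\Big(\frac1n\sum_{i=1}^n\bar\xi(u_i)\bar\xi(u_i)^\top\Big)\mu\Big]=\sJ+o(1).
\end{align*}
For the last equality, note that $|\mu|^2\le n^{1/5}$ and that the empirical matrix is within $\mathcal O(n^{-1/2})$ of its mean in $L^2$. For $a\in[0,1]$, we have $\log(1+as)=as-\frac12a^2s^2(1+\mathcal O(n^{-3/10}))$. Thus, uniformly in $a$,
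\begin{align}\label{eq:logs}
n\E_1\log(1+as)=(a-a^2/2)\sJ+o(1),\qquad n\E_0\log(1+as)=-a^2(\sJ/2+o(1)).
\end{align}
Part (a) follows because $\Delta(T)=nI(T;u_1)-n\E_1\log(1+s)$.

For (b), let
\begin{align*}
\rho_-:=\alpha\E_1\log\frac{1+s}{1+\alpha s}-(1-\alpha)\E_0\log(1+\alpha s).
\end{align*}
Replacing the posterior probability of $z_i=1$ by $\alpha(1+s)/(1+\alpha s)$ can only increase the expected logarithmic loss, so $\MI(T)\ge\rho_-$. Inequality~\eqref{eq:var} with $Q=(1+\alpha s)Q_0$ gives $\MI(T)\le\rho_-+\Delta(T)/N$. By~\eqref{eq:logs},
\begin{align*}
N\rho_-=\tfrac12(1-\alpha)^2\sJ+\tfrac12\alpha(1-\alpha)\sJ+o(1)=\tfrac12(1-\alpha)\sJ+o(1).
\end{align*}
For (c), Pinsker's inequality gives $|\E_1\phi-\E_0\phi-\E_0[\phi s]|\le\sqrt{\Delta(T)/(2n)}$. Moreover, $\sqrt n\,\E_0[\phi s]=\E[\phi(T,u_0)\langle\bar S,\bar\xi(u_0)\rangle]$, and removing the truncations changes this by $o(1)$.

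For (d), we have $\E[\mu|T']=\E[\bar S|T']$. The randomized map therefore sends $Q_1$ and $(1+s_T)Q_0$ to the corresponding measures for $T'$, and the data processing inequality applies.
\end{proof}

\section{How Much Does a Trained Model Leak?}
As in~\cite{fk}, the model $\mathfrak M(\cdot;\theta)$ is trained by solving
\begin{align*}
\tc\in\argmin_{\theta\in\Tc}f(\theta,\D),\qquad f(\theta,\D):=\frac1n\sum_{i=1}^nF(\theta,u_i),\qquad F(\theta,u):=\lambda g(\theta)+\ell(\mathfrak M(x;\theta),y),
\end{align*}
where $\Tc\subset\R^p$. The minimizer is selected measurably and symmetrically in the records. The stored model is $\td=\Pi_{\Td}[\tc]$, the nearest point in a finite set $\Td\subset\Tc$, with a fixed rule for ties. The learning problem does not change with $n$. Writing $\bar f(\theta)=\E F(\theta,u_0)$, we assume that
\begin{itemize}
\item[(A1)] $\Tc$ is compact;
\item[(A2)] the records are independent with distribution $\mathcal P$;
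\item[(A3)] $\bar f$ is continuous and has a unique minimizer $\theta^\circ$;
\item[(A4)] the loss is $L(u)$-Lipschitz in $\theta$, and $\E L(u_0)^4<\infty$;
\item[(A5)] $g$ and $\bar f$ are $C^2$ on a closed ball $\mathcal B\subset\Tc$ centered at $\theta^\circ$. There is a measurable $\psi(\theta,u)$ that, for each $u$, equals $\nabla_\theta F(\theta,u)$ at almost every $\theta\in\mathcal B$, and $\E\psi(\theta,u_0)=\nabla\bar f(\theta)$ on $\mathcal B$. The matrices $H=\nabla^2\bar f(\theta^\circ)$ and $\Omega=\mathrm{Cov}\,\psi(\theta^\circ,u_0)$ are positive definite.
\end{itemize}
Assumptions (A1)--(A4) are those of~\cite[Theorem~2]{fk}, with a fourth moment in place of the first. We also require one of two local conditions, for smooth and non-smooth losses respectively.
\begin{itemize}
\item[(S)] On $\mathcal B$, the function $F(\cdot,u)$ is $C^2$, $\psi=\nabla_\theta F$, and $\|\nabla^2_\theta F\|\le L_2(u)$ with $\E L_2(u_0)^4<\infty$. In this case, set $w_n=1$.
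\item[(NS)] The function $\psi$ is bounded. For $\theta\in\mathcal B$ and $r>0$, there is a measurable $\omega_{\theta,r}$ with $\E\omega_{\theta,r}(u_0)\le Cr$ such that $|\psi(\theta',u)-\psi(\theta,u)|\le\omega_{\theta,r}(u)$ for all $\theta'\in\mathcal B$ within distance $r$ of $\theta$. In this case, set $w_n=\log n$.
\end{itemize}
For example, (NS) holds for linear models with the hinge or absolute loss if the data are bounded and the margins or residuals have uniformly bounded densities for $\theta\in\mathcal B$. The last condition expresses that the data have a continuous component. It is used only to remove all restrictions on the precision.
\begin{itemize}
\item[(C)] There are $c_0>0$ and probability measures $\nu_1,\dots,\nu_k$ with $\mathcal P\ge c_0(\nu_1+\dots+\nu_k)$ such that, for independent $u'_j\sim\nu_j$, the sum $\sum_j\psi(\theta,u'_j)$ has a Lebesgue density that is bounded uniformly over $\theta$ near $\theta^\circ$.
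\end{itemize}
From now on, we let
\begin{align*}
\xi(u):=-\Omega^{-1/2}\psi(\theta^\circ,u),\qquad A:=H^{-1}\Omega^{1/2},\qquad\vartheta(t):=\theta^\circ+At/\sqrt n,\qquad Z\sim\mathcal N(0,I_p).
\end{align*}
Then $\vartheta(Z)$ is the usual Gaussian approximation of $\tc$. Theorem~\ref{thm:excess} applies to this $\xi$, because $\nabla\bar f(\theta^\circ)=0$ and $|\psi|\le C+L(u)$ on $\mathcal B$.

\begin{graybox}
\begin{theorem}\label{thm:main}
Assume (A1)--(A5) and either (S) or (NS). Let $T=\mathcal K_n(\tc)$, where $\mathcal K_n$ is one of the following:
\begin{itemize}
\item[(R1)] projection onto a fixed finite set $\Td$;
\item[(R2)] projection onto $\Td=\Tc\cap h_n\mathbb Z^p$, where $h_n\to0$ and $nh_n/w_n\to\infty$;
\item[(R3)] addition of independent $\mathcal N(0,\sigma_n^2I_p)$ noise, where $n\sigma_n/w_n\to\infty$;
\item[(R4)] any randomized map on $\R^p$, including the identity, provided that (S) and (C) hold and $N\le e^{\sqrt n}$.
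\end{itemize}
Let $\TG=\mathcal K_n(\vartheta(Z))$. Then
\begin{align}\label{eq:main}
N\MI(T)=\frac12\Big(1-\frac nN\Big)\sJ(Z|\TG)+o(1),\qquad\sqrt n\,\Adv(T)=\sV(Z|\TG)+o(1).
\end{align}
\end{theorem}
\end{graybox}

\begin{proof}
We build an auxiliary release $Y$ that holds no more information about a block of records than a Gaussian mean does. Proposition~\ref{prop:block} then forces its excess leakage to vanish, and we transfer this property to $T$. Put
\begin{align*}
\hat t=\vartheta^{-1}(\tc),\qquad\zeta(t,u)=\Omega^{-1/2}\psi(\vartheta(t),u),\qquad\Gamma(t)=n^{-1/2}\sum_{i=1}^n\zeta(t,u_i),
\end{align*}
so that $\Gamma(0)=-S$. Steps 1--3 treat two settings together. In \emph{Setting I}, $\tau=\tau_n$ is any sequence with $\tau\to0$ and $\sqrt n\,\tau/w_n\to\infty$. In \emph{Setting II}, (S) and (C) hold and $\tau=0$. Throughout, $n$ is large.

\medskip\noindent\emph{Step 1: One Newton step locates the minimizer.}
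We show that there are $\eta_n\to0$, radii $n^{1/4}\le r_n=o(\sqrt n)$, and permutation-invariant events $E_n$ with $\P(E_n^c)\le n^{-7/4}$ on which
\begin{align}\label{eq:newton}
|\hat t|\le r_n/2,\qquad|\Gamma(t)-(t-\hat t)|\le\eta_n(|t-\hat t|+\tau)\quad\text{for all }|t|\le r_n.
\end{align}
It suffices to prove the following: for each fixed $\eta>0$ and all small enough fixed $r>0$, \eqref{eq:newton} holds with $\eta_n=\eta$ and $r_n=r\sqrt n$ outside an event of probability $\mathcal O(n^{-2})$. We can then let $\eta$ and $r$ decrease slowly with $n$. Write $\mathcal P_n$ for the empirical average. By Markov's inequality, if a function has a finite fourth moment, its empirical average deviates from its mean by a fixed amount with probability $\mathcal O(n^{-2})$.

Apply this fact to $L$, and to $F(\theta,\cdot)-F(\theta^\circ,\cdot)$ for $\theta$ in a fine finite net of $\Tc$. By (A4), for each $\varepsilon>0$,
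\begin{align*}
\sup_{\theta\in\Tc}|f(\theta,\D)-f(\theta^\circ,\D)-\bar f(\theta)+\bar f(\theta^\circ)|\le\varepsilon
\end{align*}
with probability $1-\mathcal O(n^{-2})$. By (A1) and (A3), $\tc$ therefore lies in any fixed neighborhood of $\theta^\circ$ with probability $1-\mathcal O(n^{-2})$. This gives the first inequality. For the second, let $\Psi(\theta)=\mathcal P_n\psi(\theta,\cdot)$ and note that
\begin{align*}
\Gamma(t)-(t-\hat t)=\sqrt n\,\Omega^{-1/2}\big[\Psi(\theta)-H(\theta-\tc)\big],\qquad\theta=\vartheta(t).
\end{align*}

Under (S), $\Psi(\tc)=0$. The oscillation of $\nabla^2_\theta F(\cdot,u)$ on a ball around $\theta^\circ$ is at most $2L_2(u)$, and its mean tends to zero with the radius by dominated convergence. Apply the fourth-moment bound to this oscillation and to $\nabla^2_\theta F(\theta^\circ,\cdot)$. With probability $1-\mathcal O(n^{-2})$, the Hessian of $f(\cdot,\D)$ is then as close to $H$ as we wish throughout a small ball. Integrating along the segment from $\tc$ to $\theta$ proves the claim.

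Under (NS), put $l=(\log n)/n$ and take a $(1/n)$-net of $\mathcal B$ with $\mathcal O(n^p)$ points. We may assume that the functions $\omega_{\theta,r}$ are uniformly bounded. For net points $\theta_1,\theta_2$, the variable $\omega_{\theta_1,2/n}$ has mean $\mathcal O(1/n)$, and $\psi(\theta_1,\cdot)-\psi(\theta_2,\cdot)$ has second moment $\mathcal O(|\theta_1-\theta_2|)$. Bernstein's inequality and a union bound give, with probability $1-\mathcal O(n^{-2})$ and for all net points,
\begin{align*}
\mathcal P_n\omega_{\theta_1,2/n}\le Cl,\qquad\big|(\mathcal P_n-\mathcal P)(\psi(\theta_1,\cdot)-\psi(\theta_2,\cdot))\big|\le C\big(\sqrt{l|\theta_1-\theta_2|}+l\big).
\end{align*}
The first bound extends the second to all $\theta_1,\theta_2\in\mathcal B$, with a larger $C$. It also shows that $\Psi$ varies by at most $Cl$ within distance $1/n$ of $\tc$. Since $\Psi$ is almost everywhere the gradient of the Lipschitz function $f(\cdot,\D)$, the function $f(\theta,\D)-\langle\Psi(\tc),\theta\rangle$ is $Cl$-Lipschitz there. Minimality of $\tc$ now gives $|\Psi(\tc)|\le Cl$. Therefore
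\begin{align*}
|\Psi(\theta)-H(\theta-\tc)|\le C\big(\sqrt{l|\theta-\tc|}+l\big)+|\nabla\bar f(\theta)-\nabla\bar f(\tc)-H(\theta-\tc)|.
\end{align*}
For any $\varepsilon>0$, the right side is at most $\varepsilon|\theta-\tc|+C_\varepsilon l$ on a small enough ball. The claim follows because $\sqrt n\,l=o(\tau)$.

\medskip\noindent\emph{Step 2: The auxiliary release and its conditional density.}
Let $\kappa_0$ be the probability density proportional to $(1+|x|^2)^{-(p+9)/2}$. Let $\kappa_1$ be a Schwartz probability density whose Fourier transform is supported in the unit ball. (Normalize the squared modulus of the Fourier transform of a smooth function supported in the ball of radius $1/2$.) Let $W$ be independent of everything else, with density $\kappa=\kappa_0*\kappa_1$. Then $\E|W|^8<\infty$. The ratio of $1+|x-y|$ to $1+|x|$ lies between $(1+|y|)^{-1}$ and $1+|y|$. Hence $\kappa(x)\ge C^{-1}(1+|x|)^{-p-9}$ and $|\nabla\kappa(x)|\le C(1+|x|)^{-p-10}$. Integrating $\nabla\log\kappa$ along a segment shows that, for $\eta\le1/2$,
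\begin{align}\label{eq:kernel}
|x'-x|\le\eta(1+|x|)\quad\Longrightarrow\quad\kappa(x)\le e^{C\eta}\kappa(x').
\end{align}

In Setting I, let $\Ev=E_n\cap\{\tau|W|\le r_n/2\}$. In Setting II, independently give each record $u_i$ the mark $j\in\{1,\dots,k\}$ with probability $c_0(d\nu_j/d\mathcal P)(u_i)$, and no mark otherwise. Mark $j$ has probability $c_0$, and a record with this mark has distribution $\nu_j$. Let $\Ev$ be the event that $E_n$ holds and every mark occurs at least $c_0n/2$ times. In both settings, $\P(\Ev^c)\le2n^{-7/4}$. Define the release
\begin{align*}
Y=\hat t+\tau W\ \text{ on }\Ev,\qquad Y=\bot\ \text{ on }\Ev^c,
\end{align*}
where $\bot$ is an extra symbol. Taking $t=0$ in~\eqref{eq:newton} gives $|\hat t-S|\le2\eta_n(|S|+\tau)$ on $\Ev$. Thus
\begin{align}\label{eq:L2}
\E|S-Y\mathbf 1_\Ev|^2\to0.
\end{align}

Fix $\delta\in[0,1)$ in Setting I, or $\delta\in[0,c_0/4]$ in Setting II. Let $m=\lfloor\delta n\rfloor$, $B=(u_1,\dots,u_m)$, and $\gamma(t)=\E[\Gamma(t)|B]$. Let $\varphi_v$ denote the density of $\mathcal N(0,vI_p)$. We claim that the conditional distribution of $Y$ given $B$, restricted to $\R^p$, has a density $\pi(t|B)$ that vanishes for $|t|>r_n$ and otherwise satisfies
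\begin{align}\label{eq:density}
\pi(t|B)\le\varphi_{1-\delta}(\gamma(t))+o(1),\qquad\text{uniformly in $t$ and $B$.}
\end{align}
To prove this, consider
\begin{align*}
X_t:=\Gamma(t)-\gamma(t)-\tau W=n^{-1/2}\sum_{i>m}\big(\zeta(t,u_i)-\E\zeta(t,u_0)\big)-\tau W,
\end{align*}
which is independent of $B$. Under either (S) or (NS), the third moments of $\zeta(t,u_0)$ are bounded for $|t|\le r_n$, and
\begin{align}\label{eq:cont}
\sup_{|t|\le r_n}\E|\zeta(t,u_0)+\xi(u_0)|^2\to0.
\end{align}
Let $\chi_t$ be the characteristic function of $\zeta(t,u_0)-\E\zeta(t,u_0)$. By Taylor expansion, there is $a>0$ such that $|\chi_t(v)|\le e^{-|v|^2/4}$ for $|v|\le a$ and $|t|\le r_n$. Also, $\chi_t(v/\sqrt n)^{n-m}\to e^{-(1-\delta)|v|^2/2}$ for each $v$, uniformly in $t$. Dominated convergence gives
\begin{align}\label{eq:fourier}
\sup_{|t|\le r_n}\int_{|v|\le a\sqrt n}\big|\E e^{\mathrm i\langle v,X_t\rangle}-e^{-(1-\delta)|v|^2/2}\big|\,dv\to0.
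\end{align}

In Setting I, the characteristic function of $X_t$ vanishes for $|v|>1/\tau$, and $1/\tau\le a\sqrt n$. By Fourier inversion, the density $q_t$ of $X_t$ is $\varphi_{1-\delta}+o(1)$, uniformly in $t$ and in its argument. By~\eqref{eq:newton} and~\eqref{eq:kernel},
\begin{align*}
\pi(t|B)\le\E\Big[\mathbf 1_{E_n}\tau^{-p}\kappa\Big(\frac{t-\hat t}\tau\Big)\Big|B\Big]\le e^{C\eta_n}\E\Big[\tau^{-p}\kappa\Big(\frac{\Gamma(t)}\tau\Big)\Big|B\Big]=e^{C\eta_n}q_t(-\gamma(t)).
\end{align*}
This is~\eqref{eq:density}.

In Setting II, let $\mathcal A$ be the event that every mark occurs at least $c_0n/4$ times among the indices $i>m$. Then $\Ev\subset\mathcal A$, the pair $(X_t,\mathbf 1_{\mathcal A})$ is independent of $B$, and $\P(\mathcal A^c)$ is exponentially small. Hence~\eqref{eq:fourier} remains true with $\E[\mathbf 1_{\mathcal A}e^{\mathrm i\langle v,X_t\rangle}]$ in place of the characteristic function.

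To treat $|v|>a\sqrt n$, let $\beta_t$ be the characteristic function of $\Xi_t=\sum_j\zeta(t,u'_j)$, with $u'_j$ as in (C). These vectors have uniformly bounded densities and second moments. Plancherel's theorem gives $\int|\beta_t|^2\le C$. There is also $\varepsilon_0>0$ such that $|\beta_t(v)|\le1-\varepsilon_0$ for all $|v|\ge a$ and $|t|\le r_n$. Indeed, $|\beta_t(v)|=\E\cos(\langle v,\Xi_t\rangle-b)$ for some $b\in\R$. A fixed ball contains $\Xi_t$ with probability at least $3/4$. The part of this ball where the cosine exceeds $1-2\varepsilon_0$ has volume $\mathcal O(\sqrt{\varepsilon_0})$, uniformly in $b$ and $|v|\ge a$, so it has probability at most $1/4$ for small $\varepsilon_0$. Thus the cosine is at most $1-2\varepsilon_0$ with probability at least $1/2$, which gives the bound.

Now condition on the marks. On $\mathcal A$, we can form $\lceil c_0n/4\rceil$ disjoint groups of indices $i>m$, each with one record of every mark. Consequently,
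\begin{align*}
\int_{|v|>a\sqrt n}\big|\E[\mathbf 1_{\mathcal A}e^{\mathrm i\langle v,X_t\rangle}]\big|\,dv\le n^{p/2}(1-\varepsilon_0)^{c_0n/4-2}\int|\beta_t|^2\to0.
\end{align*}
So the measure $\P(X_t\in\cdot\,,\mathcal A)$ has density $\varphi_{1-\delta}+o(1)$, again uniformly. By~\eqref{eq:newton} with $\tau=0$, for every $\varepsilon>0$ and $|t|\le r_n$,
\begin{align*}
\P(\Ev,\,|Y-t|\le\varepsilon\,|\,B)\le\P(\mathcal A,\,|X_t+\gamma(t)|\le(1+\eta_n)\varepsilon\,|\,B).
\end{align*}
The right side is at most $C\varepsilon^p$, which proves absolute continuity. Dividing by the volume of the ball of radius $\varepsilon$ and letting $\varepsilon\to0$ gives~\eqref{eq:density}.

\medskip\noindent\emph{Step 3: Information about a block of records.}
Write $\TV$ for the total variation distance between distributions. We show that
\begin{align}\label{eq:block}
\TV(Y,Z)\to0,\qquad\limsup_{n\to\infty}I(Y;B)\le-\frac p2\log(1-\delta).
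\end{align}
For $\delta=0$ and fixed $t$, we have $\gamma(t)=\E\Gamma(t)=\sqrt n\,\Omega^{-1/2}\nabla\bar f(\vartheta(t))\to t$. By~\eqref{eq:density}, $(\pi-\varphi_1)_+$ is bounded and tends to zero pointwise. Since $Y\mathbf 1_\Ev$ is tight by~\eqref{eq:L2}, we get $\TV(Y,Z)=\P(\Ev^c)+\int(\pi-\varphi_1)_+\to0$.

For general $\delta$, let $S_B=n^{-1/2}\sum_{i\le m}\xi(u_i)$. For fixed $t$, \eqref{eq:cont} and $\E\Gamma(t)\to t$ imply that $\gamma(t)-t+S_B\to0$ in $L^2$. As $\pi(t|B)\le C$, for all fixed $b,\varepsilon>0$,
\begin{align*}
\P(\Ev,\,|Y|\le b,\,|\gamma(Y)-Y+S_B|>\varepsilon)\le C\int_{|t|\le b}\P(|\gamma(t)-t+S_B|>\varepsilon)\,dt\to0.
\end{align*}
With~\eqref{eq:L2}, this shows that $\gamma(Y)\mathbf 1_\Ev-(S-S_B)\to0$ in probability. So $\gamma(Y)\mathbf 1_\Ev$ converges in distribution to $\sqrt{1-\delta}\,Z$.

The information $I(Y;B)$ is at most the average divergence of the conditional distribution of $Y$ from any fixed probability measure. Choose the measure with mass $1/n$ at $\bot$ and density $(1-1/n)\varphi_1$ on $\R^p$. The atom contributes at most $\P(\Ev^c)\log n=o(1)$. By~\eqref{eq:density}, for every fixed $\varepsilon>0$,
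\begin{align*}
I(Y;B)\le\E\big[\mathbf 1_\Ev\log(\varphi_{1-\delta}(\gamma(Y))+\varepsilon)\big]-\E[\mathbf 1_\Ev\log\varphi_1(Y)]+o(1).
\end{align*}
By~\eqref{eq:L2}, $-\E[\mathbf 1_\Ev\log\varphi_1(Y)]\to\frac p2\log(2\pi e)$. The function $\log(\varphi_{1-\delta}+\varepsilon)$ is bounded and continuous, so the first term tends to $\int\varphi_{1-\delta}\log(\varphi_{1-\delta}+\varepsilon)$. This integral decreases to $-\frac p2\log(2\pi e(1-\delta))$ as $\varepsilon\to0$, which proves~\eqref{eq:block}.

We record a consequence. Suppose that $Y^+$ is a release that contains $Y$ and satisfies $I(Y^+;\D|Y)\to0$. Proposition~\ref{prop:block} and~\eqref{eq:block} give $\limsup nI(Y^+;u_1)\le-\frac p{2\delta}\log(1-\delta)$ for all small $\delta>0$. The upper limit is therefore at most $p/2$. On the other hand, $\sJ(S|Y^+)\ge p-\E|S-Y\mathbf 1_\Ev|^2\to p$. By Theorem~\ref{thm:excess}(a),
\begin{align}\label{eq:zero}
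\Delta(Y^+)\to0.
\end{align}

\medskip\noindent\emph{Step 4: From $Y$ to the released model.}
We prove that $\TV((Y,T),(Z,\TG))\to0$ and that, uniformly in $\phi$,
\begin{align}\label{eq:withS}
N\MI(T)=\tfrac12(1-\alpha)\sJ(S|T)+o(1),\qquad\sqrt n(\E_1\phi-\E_0\phi)=\E[\phi(T,u_0)\langle S,\xi(u_0)\rangle]+o(1).
\end{align}

In cases (R1), (R2), and (R3), let $h$ stand for $1$, $h_n$, and $\sigma_n$, respectively. Use Setting I, with $\tau$ chosen so that also $\tau/(\sqrt n\,h)\to0$. This is possible because $nh/w_n\to\infty$. On $\Ev$, let $\tilde\theta=\vartheta(Y)$, so that $|\tilde\theta-\tc|\le C\tau|W|/\sqrt n$. To obtain~\eqref{eq:withS}, it is enough to check that $I(T;\D|Y)\to0$. We can then apply~\eqref{eq:zero} to $Y^+=(Y,T)$, followed by parts (d), (b), and (c) of Theorem~\ref{thm:excess}.

For (R1) and (R2), put $\tilde T=\Pi_{\Td}[\tilde\theta]$. Near $\theta^\circ$, the cell boundaries of the projection lie in finitely many fixed hyperplanes under (R1), and in the hyperplanes $\theta_j\in h(\mathbb Z+\frac12)$ under (R2). Every one-dimensional projection of $\vartheta(Z)$ has a unimodal density bounded by $C\sqrt n$. So $\vartheta(Z)$ is within $\varepsilon$ of these hyperplanes with probability $\mathcal O(\varepsilon\sqrt n+\varepsilon/h)$. For any fixed $b$, it follows that
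\begin{align*}
\P(\Ev,\,T\ne\tilde T)\le\P(|W|>b)+\TV(Y,Z)+Cb\Big(\tau+\frac\tau{\sqrt n\,h}\Big).
\end{align*}
Hence $\P(\Ev,T\ne\tilde T)\to0$, which gives the claim on total variation. Under (R1), Fano's inequality then gives $I(T;\D|Y)\to0$.

Under (R2), let $d=(T-\tilde T)/h\in\mathbb Z^p$ on $\Ev$, and $d=0$ otherwise. Comparison with the distribution proportional to $e^{-b|\cdot|}$ on $\mathbb Z$ bounds the entropy of $d_j$ by $b\,\E|d_j|+\log(1+2/b)$. On $\Ev$, the pair $(Y,d)$ determines $T$. Therefore, for all $b>0$,
\begin{align}\label{eq:digits}
I(T;\D|Y)\le\sum_{j=1}^p\Big(b\,\E|d_j|+\log\Big(1+\frac2b\Big)\Big)+\P(\Ev^c)\log|\Td|,\qquad\E|d_j|\le\P(\Ev,\,T\ne\tilde T)+\frac{C\tau}{\sqrt n\,h}.
\end{align}
Here $\E|d_j|\to0$ and $\log|\Td|=\mathcal O(\log n)$. Letting $n\to\infty$ and then $b\to\infty$ gives $I(T;\D|Y)\to0$.

Under (R3),
\begin{align*}
\E\big[\mathbf 1_\Ev\KL\big(\mathcal N(\tc,h^2I_p)\,\|\,\mathcal N(\tilde\theta,h^2I_p)\big)\big]\le\frac{C\tau^2}{nh^2}\to0.
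\end{align*}
This gives the claim on total variation by Pinsker's inequality. It also bounds the contribution of $\Ev$ to $I(T;\D|Y)$. By the capacity formula for the Gaussian channel, $\Ev^c$ contributes at most $\P(\Ev^c)\frac p2\log(1+\mathrm{diam}(\Tc)^2/h^2)=o(1)$.

For (R4), use Setting II. Let $T'=T$ on $\Ev$ and $T'=\bot$ otherwise. As $\vartheta(Y)=\tc$ on $\Ev$, the release $T'$ is obtained from $Y$ by a randomized map. Thus $\Delta(T')\le\Delta(Y)\to0$, and~\eqref{eq:withS} holds for $T'$. The claim on total variation holds for both $T$ and $T'$. Since $\sqrt n\,\P(\Ev^c)\to0$, the second formula in~\eqref{eq:withS} passes from $T'$ to $T$. For the first, note that $\Ev$ is independent of $z_i$, because the training dataset is a sample from $\mathcal P^n$ under either value of $z_i$. Therefore
\begin{align*}
N\MI(T)\le N\MI(T')+NI(T;z_i|u_i,T')\le N\MI(T')+\P(\Ev^c)NH_{\mathrm b}(\alpha).
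\end{align*}
The last term is at most $2n^{-3/4}\log(eN/n)=o(1)$. Together with the lower bound in Theorem~\ref{thm:excess}(b), this gives
\begin{align*}
\tfrac12(1-\alpha)\sJ(S|T)-o(1)\le N\MI(T)\le\tfrac12(1-\alpha)\sJ(S|T')+o(1).
\end{align*}
The next step uses only the claim on total variation and~\eqref{eq:L2}. It shows that $\sJ(S|T)$ and $\sJ(S|T')$ both equal $\sJ(Z|\TG)+o(1)$, which completes~\eqref{eq:withS}.

\medskip\noindent\emph{Step 5: Passing to the Gaussian problem.}
Couple the two problems so that $(Y,T)=(Z,\TG)$ with probability $1-o(1)$. By~\eqref{eq:L2} and the bounded fourth moments, $\E|S-Z|^2\to0$. The expression of $\sV$ as a supremum gives
\begin{align*}
|\sV(S|T)-\sV(Z|\TG)|\le\E|\xi(u_0)|\,\big(\E|S-Z|+\E[|Z|\mathbf 1\{T\ne\TG\}]\big)\to0.
\end{align*}
Let $Z_b=Z\mathbf 1\{|Z|\le b\}$. Then $\sJ(Z_b|T)=\sup_{|\mu|\le b}\E[2\langle\mu(T),Z_b\rangle-|\mu(T)|^2]$, where $\mu$ ranges over measurable functions. Hence
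\begin{align}\label{eq:Jcont}
|\sJ(Z_b|T)-\sJ(Z_b|\TG)|\le4b^2\,\P(T\ne\TG).
\end{align}
The map $X\mapsto\sJ(X|T)^{1/2}$ is $1$-Lipschitz on $L^2$. Letting $n\to\infty$ and then $b\to\infty$ gives $\sJ(S|T)-\sJ(Z|\TG)\to0$. Now~\eqref{eq:main} follows from~\eqref{eq:withS}.
\end{proof}

Theorem~\ref{thm:main} says that \textbf{the released model leaks, to first order, only through the average gradient of the training records}. The formula becomes explicit when the model is either stored finely or projected onto a fixed set.

\begin{graybox}
\begin{corollary}\label{cor:plateau}
Let the assumptions of Theorem~\ref{thm:main} hold.
\begin{itemize}
\item[(a)] In case (R2) with $\sqrt n\,h_n\to0$, and in case (R4) with $T=\tc$,
\begin{align*}
N\MI(T)=\Big(1-\frac nN\Big)\frac p2+o(1),\qquad\sqrt n\,\Adv(T)\to\frac{\E|\xi(u_0)|}{\sqrt{2\pi}}.
\end{align*}
The second limit is attained by declaring $u$ a member when $\psi(\theta^\circ,u)^\top\Omega^{-1}H(T-\theta^\circ)<0$.
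\item[(b)] In case (R1), $N\MI(T)\to0$ if $\theta^\circ$ has a unique nearest point in $\Td$. If it has exactly two, then $N\MI(T)=(1-n/N)/\pi+o(1)$.
\end{itemize}
\end{corollary}
\end{graybox}

\begin{proof}
In (a), $\vartheta^{-1}(\TG)-Z\to0$ in probability. Projecting $\vartheta^{-1}(\TG)$ onto a large fixed ball therefore gives an estimator of $Z$ with arbitrarily small limiting mean squared error. So $\E[Z|\TG]\to Z$ in $L^2$. Hence $\sJ(Z|\TG)\to p$ and $\sV(Z|\TG)\to\frac12\E|\langle Z,\xi(u_0)\rangle|=\E|\xi(u_0)|/\sqrt{2\pi}$. The stated attack is $\phi=\mathbf 1\{\langle\vartheta^{-1}(T),\xi(u)\rangle>0\}$. It satisfies
\begin{align*}
\big|\phi(T,u_0)\langle S,\xi(u_0)\rangle-\langle S,\xi(u_0)\rangle_+\big|\le|\xi(u_0)|\min\{|S|,|S-\vartheta^{-1}(T)|\}.
\end{align*}
The right side tends to zero in $L^1$, because $S-\vartheta^{-1}(T)\to0$ in probability. By~\eqref{eq:withS}, $\sqrt n$ times the advantage of $\phi$ tends to $\E\langle Z,\xi(u_0)\rangle_+=\E|\xi(u_0)|/\sqrt{2\pi}$.

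In (b), with probability $1-o(1)$, the variable $\TG$ is constant in the first case and is equivalent to the sign of a fixed non-zero linear form of $Z$ in the second. By the argument around~\eqref{eq:Jcont}, $\sJ(Z|\TG)$ tends to $0$ and $2/\pi$, respectively.
\end{proof}

By part (a), \textbf{regularization does not change the first-order leakage of a finely stored model}. This is consistent with~\cite[Theorem~3]{fk}, where $\lambda\to\infty$ while $n$ and $\Td$ stay fixed. In the formula for $\MI$, the weight $\lambda$ matters only through the position and spread of $\vartheta(Z)$ relative to the rounding cells or the noise.

\begin{remark}[Continuous Features]
Condition (C) allows $p$ to exceed the dimension of a record. Suppose that, for some label $y$ and some connected open set $O$ of inputs, $\mathcal P$ dominates a positive multiple of Lebesgue measure on $O\times\{y\}$. Suppose also that $\psi$ is $C^1$ in $(\theta,x)$ there, and that $\psi(\theta^\circ,O\times\{y\})$ lies in no affine hyperplane. The partial derivatives in $x$ then span $\R^p$. Choose $p$ points, with one coordinate direction at each, that give linearly independent derivatives. Let $\nu_j$ be uniform on a small cube around the $j$th point. Given all other coordinates, $\sum_j\psi(\theta,u'_j)$ is a function of the $p$ chosen ones whose Jacobian is uniformly close to a fixed invertible matrix. This function is uniformly bi-Lipschitz for $\theta$ near $\theta^\circ$, so (C) holds.
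\end{remark}

\section{When Do the Low-Order Digits Leak?}
For smooth losses and arbitrary data, Theorem~\ref{thm:main} requires $nh_n\to\infty$. We now show that its conclusion can fail when $nh_n\to0$, and we determine by how much.

\begin{graybox}
\begin{theorem}\label{thm:fine}
Let $\Td=\Tc\cap h_n\mathbb Z^p$, and assume that $\Lambda_n:=\log(1/(nh_n))\to\infty$.
\begin{itemize}
\item[(a)] Under (A1)--(A5) and (S), $N\MI(\td)\le(p+o(1))\Lambda_n$.
\item[(b)] Assume that $\Lambda_n=o(n)$ and $N\ge2n$, and let $\bar\alpha=\limsup n/N$. For every integer $K\ge4$, there is a mean estimation problem with a fixed, bounded, discrete distribution that satisfies (A1)--(A5) and (S) and has
\begin{align*}
\limsup_{n\to\infty}\frac{N\MI(\td)}{p\Lambda_n}\ge\Big(1-\frac1K\Big)^2\,\frac{\log(1/(\bar\alpha+1/K))}{\log(e(K+1))}>0.
\end{align*}
\end{itemize}
If $\bar\alpha=0$, the lower bound tends to one as $K\to\infty$, so the constant in (a) is optimal.
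\end{theorem}
\end{graybox}

\begin{proof}
(a) Use Setting I in the proof of Theorem~\ref{thm:main}, with $\tau=\min\{\Lambda_n,n^{1/4}\}/\sqrt n$. The bounds~\eqref{eq:digits} hold for any $h=h_n\to0$. They give $\E|d_j|\le1+C\Lambda_ne^{\Lambda_n}$. Take $b$ to be the reciprocal of this bound. Since $\log|\Td|\le p(\Lambda_n+\log n)+C$, we obtain $I(\td;\D|Y)\le(p+o(1))\Lambda_n$. For each fixed $\delta\in(0,1)$, Proposition~\ref{prop:block} and~\eqref{eq:block} yield
\begin{align*}
N\MI(\td)\le\frac nm\big(I(Y;B)+I(\td;\D|Y)\big)\le(p/\delta+o(1))\Lambda_n.
\end{align*}
Now let $\delta\to1$.

(b) Take $\Tc=[-1,2]^p$, $g=0$, and $F(\theta,u)=|\theta-y|^2/2$ with $y\in[0,1]^p$. Then $\tc$ is the average of the outputs. The input $x\in[0,1]$ serves only to give distinct names to the atoms of $\mathcal P$. We add atoms in stages $r=1,2,\dots$, with total mass at most $1/3$, and spread the remaining mass uniformly over $y\in\{0,1\}^p$. The covariance of $y$ is then positive definite, and all the assumptions hold.

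Start with $n_0=q_0=1$. At stage $r$, put $q=q_{r-1}$ and consider a large $n=n_r>n_{r-1}$, with $\Lambda=\Lambda_n$. By Bertrand's postulate, there is a prime $M\in[e^\Lambda/(4q),e^\Lambda/(2q)]$. Set
\begin{align*}
q_r=qM,\qquad b=\Big\lfloor\frac{(1-1/K)p\Lambda}{\log(e(K+1))}\Big\rfloor,\qquad\mathcal C=\Big\{c\in\mathbb Z_{\ge0}^{Kb}:\sum_jc_j\le b\Big\}.
\end{align*}
Then $|\mathcal C|=\binom{Kb+b}{b}\le(e(K+1))^b\le e^{(1-1/K)p\Lambda}$. The stage has $Kb$ atoms, each of mass $(1-1/K)/(Kn)$, so its total mass is $\varpi_r=(1-1/K)b/n$. Because $\Lambda_n\to\infty$ and $\Lambda_n=o(n)$, we can choose $n$ so large that
\begin{align*}
r\le b<M,\qquad|\mathcal C|M^{-p}\le1/r,\qquad\varpi_r\le4^{-r}/n_{r-1}.
\end{align*}
Atom $j$ has output $e_j/(qM)$, where $e_j\in\{0,\dots,M-1\}^p$ is chosen as follows.

Condition on the target record being an atom of stage $r$. This event is independent of $z_i$. Let $c_j$ count the occurrences of atom $j$ in the training dataset of size $n$. The distributions of $c$ under $z_i=0$ and $z_i=1$ depend neither on the $e_j$ nor on the other stages. Under both, $\sum_jc_j$ has mean at most $1+(1-1/K)b$ and variance at most $b$. Hence $c\in\mathcal C$ with probability $1-o(1)$ as $r\to\infty$. Suppose that the $e_j$ are drawn independently and uniformly. As $b<M$ and $M$ is prime, two distinct elements of $\mathcal C$ have the same hash $\sum_jc_je_j\bmod M$ with probability $M^{-p}$. By a union bound and averaging, we can fix the $e_j$ so that the hash identifies $c$ with probability $1-o(1)$ under both values of $z_i$. This completes the construction.

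A training dataset of size $n_r$ contains an atom of a later stage with probability at most $n_r\sum_{r'>r}\varpi_{r'}\le4^{-r}$. If it contains none, every output from outside stage $r$ lies in $q^{-1}\mathbb Z^p$. Then $nqM\tc$ is an integer vector congruent to $\sum_jc_je_j$ modulo $M$. Each coordinate of $nqM\td$ differs from it by at most $nqMh_n/2\le1/4$. The adversary can therefore read the hash from $\td$ and decode $c$.

Let $\hat z=1$ if the decoded count of the target's atom is positive, and $\hat z=0$ otherwise. Let $a_1$ and $a_0$ be the conditional probabilities of $\hat z=1$ under $z_i=1$ and $z_i=0$. Then $a_1=1-o(1)$ and $a_0\le1/K+o(1)$. By the data processing inequality, and keeping only the term $z_i=1$ of the mutual information,
\begin{align*}
\MI(\td)&\ge\varpi_r\,I(\hat z;z_i\,|\,\text{target in stage }r)\ge\varpi_r\,\alpha\,\KL\big(\mathrm{Ber}(a_1)\,\|\,\mathrm{Ber}(\alpha a_1+(1-\alpha)a_0)\big)\\
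&\ge\varpi_r\,\alpha\Big(a_1\log\frac1{\alpha+a_0}-H_{\mathrm b}(a_1)\Big).
\end{align*}
Since $N\varpi_r\alpha=(1-1/K)b$, the claim follows along the sequence $n_r$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:fine} describe the role of each stored digit in a smooth problem. The leakage reaches the level $(1-n/N)p/(2N)$ at about $\frac12\log_2n$ bits per parameter and stays there until about $\log_2n$ bits. \textbf{Beyond $\log_2n$ bits per parameter, the worst-case leakage grows linearly with the number of extra bits.} Rounding to any spacing $1/n\ll h\ll1/\sqrt n$ removes this risk and leaves the limiting distribution of the model unchanged.

\section{Additive Noise and the Effective Number of Parameters}
Gaussian noise is shown to reduce the leakage in~\cite[Theorem~4]{fk}. We can now give the size of the reduction. The corresponding effect on empirical means was found in~\cite{azize}.

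\begin{graybox}
\begin{corollary}\label{cor:noise}
Let $T=\tc+\sigma_nZ'$, where $Z'$ is an independent standard Gaussian vector. Let $v_1,\dots,v_p$ be the eigenvalues of $H^{-1}\Omega H^{-1}$. In case (R3) or (R4) of Theorem~\ref{thm:main},
\begin{align*}
N\MI(T)=\frac12\Big(1-\frac nN\Big)\sum_{j=1}^p\frac{v_j}{v_j+n\sigma_n^2}+o(1).
\end{align*}
\end{corollary}
\end{graybox}

\begin{proof}
Observing $\TG$ is equivalent to observing $AZ+\sqrt n\,\sigma_nZ'$. Thus $\E[Z|\TG]$ has covariance $A^\top(AA^\top+n\sigma_n^2I_p)^{-1}A$. Take the trace and use $AA^\top=H^{-1}\Omega H^{-1}$.
\end{proof}

Corollary~\ref{cor:noise} shows that \textbf{noise lowers the leakage below the level of Corollary~\ref{cor:plateau}(a) only when it is at least comparable to the statistical error $1/\sqrt n$}. Smaller noise still has a use. As soon as $n\sigma_n/w_n\to\infty$, it prevents the leakage through low-order digits exhibited in Theorem~\ref{thm:fine}.

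\section{Conclusions and Future Work}
We determined the first-order membership information leakage and the optimal attack advantage for non-degenerate empirical risk minimizers under rounding and additive noise. For smooth losses, the Gaussian formula holds for all admissible data distributions above the precision $1/n$, and we found the worst-case growth of the leakage below it. Our results keep $p$ fixed, average over the target record, and give no rate for the $o(1)$ terms. Natural next steps are to let $p$ grow with $n$ and to treat degenerate optima, such as those of over-parameterized networks. We also do not know whether the factor $\log n$ is needed for non-smooth losses.

\end{document}
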